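\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\lin}{F_{\mathrm{lin}}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ein}{e_{\mathrm{in}}}
\newcommand{\eout}{e_{\mathrm{out}}}

\begin{document}
\title{A Short Analysis of Differentially Private SGD for Multi-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the excess population risk bound of Shen, Wang, Xiang, Ying and Wang (2023) for DP-SGD on multi-layer ReLU networks. In the first part, we give a short proof that a wide network is nearly linear around its initialization. It rests on one moment estimate and one resolvent identity, and replaces all the Neural Tangent Kernel theory that the original argument imports. In the second part, we derive the risk bound from a single regret inequality, under the original requirements on width, sample size and step size.

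In the third part, we show that the theorem as printed is false for two independent reasons, so the statement we prove is necessarily a corrected one. The projection set must contain the initialization, and a small clipping threshold creates a bias. We bound this bias explicitly. It vanishes when the threshold is large enough, or when the reference function minimizes the loss at every sample, and the original bound is then recovered.
\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{dwork} is the usual formal requirement for learning from sensitive data, and DP-SGD \cite{abadi} is the usual way to train a neural network under it. Since the training objective is non-convex, bounds on the excess population risk are hard to obtain. Shen et al.\ \cite{shen} stated one for fully connected ReLU networks of any depth. This is their Theorem~10, the result that gives their paper its title. It bounds the excess risk after $T$ steps by a convergence rate of order $T^{-1/2}$, the approximation error of the linearized network, and a privacy error.

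Two issues motivate another look at this theorem. The first is the length of its proof. The proof has ten lemmas, four of them imported from Cao and Gu \cite{cao} and Allen-Zhu, Li and Song \cite{allen}. The imported lemmas hold the main difficulty, which is to control the forward and backward passes of a perturbed network with a loss only polynomial in the depth. The second issue is that the statement needs repair. Our contributions are the following.

\begin{enumerate}
\item We prove the required linearization from scratch (Lemma~\ref{lem:lin}). We collect all layers in one triangular matrix, whose inverse contains both the forward and the backward pass. One moment estimate bounds every submatrix we need (Lemma~\ref{lem:mom}), and one resolvent identity perturbs all layers at once (Lemma~\ref{lem:res}). No covering nets or layer-by-layer perturbation arguments are used.

\item We deduce the risk bound (Theorem~\ref{thm:main}), with the same width requirement $\mathrm{Poly}(L,R)\,T^7C^{-8}$ as in \cite{shen}, up to logarithms. It covers every clipping threshold $C$ allowed there, as well as larger ones. The utility proof uses no result about neural networks from the literature.

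\item We show that the printed statement cannot be proved (Theorem~\ref{thm:false}). It fails because the algorithm projects onto a ball around the origin. After the ball is recentered, it still fails because clipping is biased. Theorem~\ref{thm:main} corrects these two points, and Remark~\ref{rem:compare} compares the two statements in full.
\end{enumerate}

The proofs are in the Appendix. We do not consider the separate results of \cite{shen} on generalized linear models and two-layer networks.

\section{Related Work}
\noindent{\bf Wide ReLU networks.} The standard perturbation theory for deep ReLU networks is that of \cite{allen}. Cao and Gu \cite{cao} combined it with a regret argument against the linearized network. Both \cite{shen} and this paper follow that plan. Later analyses \cite{chen,li} sharpen the width requirement for non-private classification; we do not try to optimize the power of the depth. Nguyen \cite{nguyen} gave a short proof that gradient descent drives the squared training loss to zero, which is a different conclusion from the one needed here.

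Several ingredients of our linearization are known. From \cite{allen} we take the ideas that few neurons change sign and that products of layers are small between sparse vectors. The symmetry that turns ReLU gates into fair coins appears in \cite{allen,hanin}. Writing propagation as a block triangular system is classical, see \cite{naumov,edelman}, and so is testing an operator norm on a Gaussian vector. Our contribution is to combine these so that a single perturbation bound suffices.

\noindent{\bf Gradient clipping.} It is known that clipping can change the objective being minimized \cite{song,chenwu}, and our second counterexample is an instance of this effect. For two-layer Kolmogorov--Arnold networks, Wang et al.\ \cite{kan} project around the initialization and treat clipping as a reweighting of the samples. The first of our two bounds on the clipping bias is the same reweighting bound. The second does not grow with the width.

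\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. A collection of weight matrices is treated as one long vector. For a random vector $X$, let $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. The letter $c$ denotes absolute constants that may change from line to line.

\begin{definition}[Differential Privacy \cite{dwork}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)+\delta$ for every event $E$ and all datasets $D,D'$ of size $n$ that differ in one record.
\end{definition}

We use two standard tools, neither of which concerns neural networks.

\begin{lemma}[Subsampled Gaussian Mechanism \cite{bun}]\label{lem:sub}
Assign to each record a vector of norm at most $C$. Release the sum over a uniformly random set of $k$ of the $n$ records, plus $\mathcal N(0,z^2C^2\Id)$. If $\rho_0=2/z^2\le0.1$ and $1<a\le1/(2\rho_0)$, then the R\'enyi divergence of order $a$ between the outputs on $D$ and $D'$ is at most $100(k/n)^2a\rho_0$.
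\end{lemma}

For $k/n\le0.1$ this is a case of the subsampling theorem of \cite{bun}, which has $13$ in place of $100$. For $k/n>0.1$ it follows from the bound $a\rho_0$ for the Gaussian mechanism itself. R\'enyi bounds add under adaptive composition, and a bound $\epsilon'$ at order $a$ implies $(\epsilon'+\frac{\log(1/\delta)}{a-1},\delta)$-DP \cite{mironov}.

\begin{lemma}[Uniform Convergence for Linear Models]\label{lem:uc}
Let $(a_i,\phi_i,y_i)$, $i\in[k]$, be i.i.d., and let $\ell(\cdot,y)$ be $S$-Lipschitz with $|\ell(0,y)|\le b$. For $p\ge1$, the variable
\[
U=\sup_{\|\theta\|\le r}\Big|\frac1k\sum_{i=1}^k\ell(a_i+\langle\phi_i,\theta\rangle,y_i)-\E\,\ell(a_1+\langle\phi_1,\theta\rangle,y_1)\Big|
\]
satisfies $\|U\|_{L^{2p}}\le c\sqrt{p/k}\,\big(b+S\|a_1\|_{L^{2p}}+Sr\|\phi_1\|_{L^{2p}}\big)$.
\end{lemma}

\section{Private Multi-layer Neural Networks}\label{sec:nn}
Let $L\ge2$ and $\sigma(u)=\max\{0,u\}$. The network is
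\[
f(\W,x)=\sqrt m\,\W_L\sigma(\W_{L-1}\cdots\sigma(\W_1x)\cdots),
\]
where $\W_1\in\mathbb R^{m\times d}$, $\W_L\in\mathbb R^{1\times m}$ and the other matrices are $m\times m$. Gradients are computed by backpropagation with $\sigma'(0)=0$. The dataset $D=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d.\ from $\cP$, and the population risk is $L_\cP(\W)=\E_\cP\,\ell(f(\W,x),y)$. Let $\mathcal B(\W,\omega)=\{\W':\max_l\|\W'_l-\W_l\|_F\le\omega\}$.

Algorithm~\ref{alg} is the one studied in \cite{shen}, where $\mathcal W=\mathcal B(\mathbf 0,R)$. We work under the following assumption.

\begin{assumption}\label{ass}
Inputs satisfy $\|x\|\le1$. The loss $\ell(\cdot,y)$ is non-negative, convex, differentiable and $S$-Lipschitz, and $\ell(0,y)\le b$. The set $\mathcal W$ is closed and convex, does not depend on the data, and contains $\mathcal B(\W^{(0)},R/\sqrt m)$.
\end{assumption}

For example, $\mathcal W$ may be $\mathcal B(\W^{(0)},R)$ or the whole space.

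\begin{algorithm}[ht]
\caption{Projected DP-SGD}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$, set $\mathcal W$, step size $\eta$, expected batch size $M=qn\le n$, number of steps $T$, threshold $C$.
\STATE Draw the entries of $\W_l^{(0)}$ independently, from $\mathcal N(0,2/m)$ if $l<L$ and from $\mathcal N(0,1/m)$ if $l=L$.
\FOR{$t=0,\dots,T-1$}
\STATE Put each $i\in[n]$ in $B_t$ independently with probability $q$. If $B_t$ is empty, leave the weights unchanged.
\STATE For $i\in B_t$, let $g_i=\nabla_\W\ell(f(\W^{(t)},x_i),y_i)$ and $\tilde g_i=g_i/\max\{1,\|g_i\|/C\}$.
\STATE Set $\W^{(t+1)}=\Pi_{\mathcal W}\big(\W^{(t)}-\eta(|B_t|^{-1}\sum_{i\in B_t}\tilde g_i+\mathbf G_t)\big)$, where $\mathbf G_t\sim\mathcal N(0,\sigma_t^2\Id)$.
\ENDFOR
\RETURN $\hat\W=\frac1T\sum_{t=1}^T\W^{(t)}$.
\end{algorithmic}
\end{algorithm}

It is convenient to measure displacements in units of $m^{-1/2}$. We set
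\[
F(\theta,x)=f(\W^{(0)}+\theta/\sqrt m,\,x),\qquad \phi(x)=\nabla F(0,x),\qquad \lin(\theta,x)=F(0,x)+\langle\phi(x),\theta\rangle .
\]

\begin{definition}[Neural Tangent Random Feature \cite{cao}]
The reference class is $\mathcal F=\mathcal F(\W^{(0)},R/\sqrt m)=\{\lin(\theta,\cdot):\theta\in\mathcal B(\mathbf 0,R)\}$.\footnote{The formula in \cite{shen} pairs the gradient with $\W$ rather than $\W-\W^{(0)}$. We use the definition of \cite{cao}, on which the proof in \cite{shen} relies. The literal formula adds $L\,F(0,x)$ to every function in the class, and Theorem~\ref{thm:false} holds for it too.}
\end{definition}

\subsection{Linearization via a Resolvent}
Fix a unit vector $x$. We regard the input as a single neuron of value $1$ in layer $0$, with outgoing weights $\W_1^{(0)}x$. Put $N_1=\W_1^{(0)}x$ and $N_l=\W_l^{(0)}$ for $l\ge2$. The entries of $N_1$ are again independent $\mathcal N(0,2/m)$. Let $N$ be the square matrix, indexed by all neurons in layers $0,\dots,L$, whose $(l,l-1)$ block is $N_l$ and whose other blocks are zero. The vector $z$ of all pre-activations is determined by
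\begin{equation}\label{eq:fixed}
z=\ein+N\sigma(z),\qquad F(0,x)=\sqrt m\,\eout^Tz,
\end{equation}
where $\ein$ and $\eout$ are the coordinate vectors of the input and output neurons. Define
\[
h=\sigma(z),\qquad \Sigma=\mathrm{diag}(\mathbf 1\{z_i>0\}),\qquad A=(\Id-N\Sigma)^{-1},\qquad K=AN .
\]
Then $A=\Id+K\Sigma$, and the nonzero blocks of $K$ are
\[
K_{lk}=N_l\Sigma_{l-1}N_{l-1}\cdots\Sigma_{k+1}N_{k+1},\qquad 0\le k<l\le L .
\]
The first column of $K$ is the forward pass, since $z_l=K_{l0}$. Its last row is the backward pass. The next lemma bounds all parts of $K$ with one formula.

\begin{lemma}\label{lem:mom}
Let $X$ be the submatrix of a block $K_{lk}$ on fixed sets of rows $I$ and columns $J$. For every integer $1\le p\le m/(8L)$,
\begin{equation}\label{eq:mom}
\E\|X\|^{2p}\le\Big(\frac{15(|I|+2p)(|J|+2p)}{pm}\Big)^p .
\end{equation}
Moreover, $\|h_l\|^2\ge\frac12$ for all $l<L$ with probability at least $1-Le^{-m/(128L^2)}$.
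\end{lemma}

Moving the weights changes $N$ slightly and changes a few entries of $\Sigma$. The following deterministic lemma handles both changes together. Here $\Pi_I$ is the coordinate projection onto a set $I$ of neurons.

\begin{lemma}\label{lem:res}
Suppose $1+\|K\|\le\Lambda$ and $\|\Pi_IK\Pi_I\|\le\beta\le\frac12$. Let $\Delta$ be strictly lower triangular with $\|\Delta\|\le\omega\le1/(6\Lambda^2)$. Let $\Sigma'$ be diagonal, with entries in $[0,1]$, and equal to $\Sigma$ outside $I$. Then $A'=(\Id-(N+\Delta)\Sigma')^{-1}$ satisfies
\[
\|A'\|\le6\Lambda^2,\qquad \|\Pi_I(A'-A)\|\le4\Lambda\beta+6\Lambda^3\omega .
\]
\end{lemma}

Taking $\Sigma'$ to be the new gates controls the gradient. Taking it to be the secant slopes of $\sigma$ controls the function value. This gives the linearization.

\begin{lemma}\label{lem:lin}
There are absolute constants $c_0,c_*\ge1$ such that the following holds. Let $r>0$, $0<\alpha\le\frac15$, $m\ge3$ and $m\ge c_*L^{27}(1+r)^2\alpha^{-6}\log^3m$. For each fixed $x$, with probability at least $1-e^{-\sqrt m}$, all $\|\theta\|\le r$ satisfy
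\begin{equation}\label{eq:lin}
\begin{gathered}
|F(\theta,x)-\lin(\theta,x)|\le\alpha r\|x\|,\qquad \|\nabla F(\theta,x)-\phi(x)\|\le\alpha\|x\|,\\
\tfrac12\|x\|\le\|\nabla F(\theta,x)\|\le c_0\sqrt L\,\|x\| .
\end{gathered}
\end{equation}
\end{lemma}

\subsection{Privacy and Utility of DP-SGD}
Let $\lambda=\max\{1,c_0S\sqrt{Lm}/C\}$. Under \eqref{eq:lin}, clipping shrinks a gradient by a factor of at most $\lambda$. We measure its effect at a prediction $u$ by
\[
\bias(u;x,y)=\min\Big\{(\lambda-1)\,\ell(u,y),\ \frac{2c_0S\sqrt L}{\|x\|}\,\mathrm{dist}\big(u,\arg\min\ell(\cdot,y)\big)\Big\}.
\]
The second entry is read as $+\infty$ if $x=0$ or if $\ell(\cdot,y)$ has no minimizer.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$, $0<\delta\le\frac12$, $\epsilon<q^2T$ and $\sigma_t=\frac{100\,qC\sqrt{T\log(1/\delta)}}{|B_t|\epsilon}$. Under Assumption~\ref{ass}, Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP whenever $M\ge3\log(2T/\delta)$.

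Moreover, let $\xi\in(0,e^{-1}]$, $R>0$, $0<C\le c_0SL\sqrt m$ and $\kappa=\max\{1,R/C\}$. Suppose that, for a large enough absolute constant $c$,
\begin{equation}\label{eq:cond}
m\ge cL^{28}(1+R)^2\kappa^8T^7\log^3\frac m\xi,\qquad
n\ge\frac{(\sqrt L\,m+\sqrt{md})\sqrt{T\log(1/\delta)}}{\kappa\epsilon},\qquad
\eta=\frac{\sqrt LR}{C\sqrt{mT}} .
\end{equation}
Then, with probability at least $1-\xi$ over the data and the algorithm, $L_\cP(\hat\W)$ is at most
\begin{align}
&\inf_{f\in\mathcal F}\Big\{\underbrace{\frac1T\sum_{i=1}^T\ell(f(x_i),y_i)}_{\text{approximation error}}+\underbrace{\frac1n\sum_{i=1}^n\bias(f(x_i);x_i,y_i)}_{\text{clipping error}}\Big\}\notag\\
&\quad+\underbrace{c\Big(b+S\sqrt{\log\tfrac1\xi}+SL^{3/2}R\Big)\sqrt{\frac{\log(1/\xi)}T}}_{\text{convergence rate}}
+\underbrace{cSL^{3/2}R\,\frac{\max(L,\frac dm)\,m^2\sqrt T\log\frac1\delta}{n^2\epsilon^2}}_{\text{privacy error}} .\label{eq:main}
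\end{align}
Since $\ell\ge0$, the same bound holds for the excess risk $L_\cP(\hat\W)-\inf_{\W\in\mathcal W}L_\cP(\W)$.
\end{theorem}

\begin{remark}
If $C\ge c_0S\sqrt{Lm}$, the clipping error is identically zero and \eqref{eq:main} is the three-term bound of \cite{shen}. The other terms do not depend on $C$, so such a threshold costs nothing. For any $C$, the clipping error is also zero at a function $f$ that minimizes the loss at every sample. For a smoothed hinge loss vanishing on $\{yu\ge1\}$ and unit inputs, we have $\bias(u;x,y)\le2c_0S\sqrt L\max\{0,1-yu\}$ at every width.
\end{remark}

\begin{remark}\label{rem:compare}
The theorem in \cite{shen} assumes $C\le O(\min\{SL\sqrt m,R\})$. For $C\le R$ we have $\kappa=R/C$, and \eqref{eq:cond} becomes its conditions on $m$, $n$ and $\eta$. Multiplying $\eta$ or the upper limit on $C$ by a constant changes only the constants. The extra failure probabilities $\gamma,\gamma_1$ and the factors $\log(1/\gamma)$ of \cite{shen} are not needed.

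The substantive changes are the set $\mathcal W$ and the clipping error. There are also two minor ones. First, we display the prefactor of the convergence rate. The statement in \cite{shen} omits it, but the proof there carries such a factor and implicitly takes $b=O(1)$. Second, our privacy claim uses the batch-size condition $M\ge\Omega(\log(T/\gamma_1))$ of \cite{shen}, with $\gamma_1=\delta/2$. We use it because the algorithm divides by the random size $|B_t|$, whereas that of \cite{abadi} divides by $M$.
\end{remark}

\subsection{Necessity of the Corrections}
One family of examples shows that both substantive changes are needed. Take $L=4$, $d=1$, $x=1$, $y\in\{\pm1\}$ and
\[
\ell(u,y)=\sqrt{1+u^2}-yu .
\]
This loss satisfies Assumption~\ref{ass} with $S=2$ and $b=1$. Fix $R=100$ and any constant $C>0$. Let $m=T^8$, $M=n=m^4$, $\epsilon=1$ and $\delta=n^{-2}$. Let $\eta$ and $\sigma_t$ be any fixed positive multiples of their values in Theorem~\ref{thm:main}.

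\begin{theorem}\label{thm:false}
For all large $T$, each of the following holds with probability at least $0.9$.
\begin{enumerate}
\item[(a)] If $\mathcal W=\mathcal B(\mathbf 0,R)$ and $y\equiv1$, the excess risk is at least $0.9$ and the approximation error is at most $0.1$.
\item[(b)] If $\mathcal W=\mathcal B(\W^{(0)},R)$ and $\Pr(y=1)=\frac34$, the excess risk is $\Omega(\sqrt T)$ and the approximation error is $O(1)$.
\end{enumerate}
\end{theorem}

For a small constant $C$ and large $T$, these parameters meet the hypotheses of \cite[Theorem~10]{shen} with $\xi=\gamma=\gamma_1=0.1$. Its convergence and privacy terms tend to zero, even with polylogarithmic factors. Thus (a) refutes the printed theorem, and (b) refutes the version in which only the projection is corrected.

\section{Conclusion}
We gave a short proof of the risk bound for DP-SGD on multi-layer ReLU networks, in a corrected form, and showed that the corrections are needed. The linearization behind it comes from a moment bound for one random triangular matrix and a resolvent identity. Lemma~\ref{lem:lin} does not involve privacy and can be used in other analyses of wide networks.

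\appendices
\section{Omitted Proofs of the Lemmas}

\begin{proof}[\bf Proof of Lemma~\ref{lem:uc}]
Let $\varepsilon_i$ be independent random signs. Symmetrization and contraction \cite[Lemma~6.3 and Theorem~4.12]{lt} give
\[
k\|U\|_{L^{2p}}\le2\Big\|\sum_i\varepsilon_i\ell(0,y_i)\Big\|_{L^{2p}}+4S\Big\|\sum_i\varepsilon_ia_i\Big\|_{L^{2p}}+4Sr\Big\|\sum_i\varepsilon_i\phi_i\Big\|_{L^{2p}} .
\]
For i.i.d.\ Euclidean vectors $X_i$, the Khintchine--Kahane and Minkowski inequalities give $\|\sum_i\varepsilon_iX_i\|_{L^{2p}}\le c\sqrt{pk}\,\|X_1\|_{L^{2p}}$. Apply this to each term.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:mom}]
Let $\chi=\frac2m\sum_{i=1}^m\sigma(g_i)^2$, with $g_i$ independent standard Gaussians. Since $(1-u)^{-1/2}\le1+u/2+u^2$ for $|u|\le\frac12$,
\begin{equation}\label{eq:mgf}
\E e^{t(\chi-1)}=e^{-t}\Big(\tfrac12+\tfrac12(1-4t/m)^{-1/2}\Big)^m\le e^{8t^2/m}\qquad(|t|\le m/8).
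\end{equation}
Fix $1\le j<L$, condition on the layers before $j$, and fix a vector $v$. Let $w$ be a row of $N_j$. If $h_{j-1}\ne0$, the symmetry $w\mapsto-w$ almost surely flips the gate $\mathbf 1\{\langle w,h_{j-1}\rangle>0\}$, and it preserves $\langle w,v\rangle^2$. So the gate is a fair coin independent of $\langle w,v\rangle^2$, and $\|\Sigma_jN_jv\|^2$ has the law of $\|v\|^2\chi$. If $h_{j-1}=0$, then $\Sigma_jN_jv=0$.

Now let $v$ be a standard Gaussian vector supported on $J$, independent of the weights. By \eqref{eq:mgf}, $\E\chi^p\le\E e^{p(\chi-1)}\le e^{p/L}$. A chi-square variable with $k$ degrees of freedom has $p$-th moment at most $(k+2p)^p$. Integrating out the rows $I$ of $N_l$, then the factors $\Sigma_jN_j$, and then $v$, we get
\[
\E\|Xv\|^{2p}\le(2/m)^p(|I|+2p)^p\cdot e^p\cdot(|J|+2p)^p .
\]
On the other hand, $\|Xv\|\ge\|X\|\,|\langle v,v_1\rangle|$ for a top right singular vector $v_1$ of $X$. Hence $\E\|Xv\|^{2p}\ge(2p-1)!!\,\E\|X\|^{2p}\ge(p/e)^p\,\E\|X\|^{2p}$. As $2e^2<15$, this proves \eqref{eq:mom}.

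Finally, \eqref{eq:mgf} with $t=-m/(32L)$ gives $\Pr(\chi<1-\frac1{2L})\le e^{-m/(128L^2)}$. Apply this with $v=h_{j-1}$ in each layer, and use $h_0=1$ and $(1-\frac1{2L})^L\ge\frac12$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:res}]
Let $E=\Sigma'-\Sigma$, so that $E=\Pi_IE\Pi_I$ and $\|E\|\le1$. Note that $\|A\|\le\Lambda$. The resolvent identity reads
\begin{equation}\label{eq:res}
A'-A=A\big((N+\Delta)\Sigma'-N\Sigma\big)A'=KEA'+A\Delta\Sigma'A' .
\end{equation}
With $a=\|A'\|$ and $a_I=\|\Pi_IA'\|$, it gives
\[
a_I\le\Lambda(1+\omega a)+\beta a_I,\qquad a\le\Lambda(1+\omega a)+\Lambda a_I .
\]
Thus $a_I\le2\Lambda(1+\omega a)$, and $a\le3\Lambda^2(1+\omega a)\le3\Lambda^2+a/2$. So $a\le6\Lambda^2$ and $a_I\le4\Lambda$. By \eqref{eq:res} again, $\|\Pi_I(A'-A)\|\le\beta a_I+\Lambda\omega a\le4\Lambda\beta+6\Lambda^3\omega$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lin}]
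By positive homogeneity in $x$, we may assume $\|x\|=1$. Set
\[
s=\Big\lfloor\frac{\alpha^2m}{c'L^6\log m}\Big\rfloor,\qquad \tau=\frac s{8Lm^{3/2}},\qquad \omega=\frac r{\sqrt m}.
\]
We choose the constant $c'$ large, and then $c_*$ large in terms of $c'$. The width condition gives
\begin{equation}\label{eq:par}
s\ge L^3m^{2/3},\qquad L^{9/2}\omega\le c''(s/m)^{3/2},
\end{equation}
where the constant $c''$ is as small as we wish.

\emph{Step 1: The initialization.} By Markov's inequality, the matrix in \eqref{eq:mom} satisfies $\|X\|^2\le c(|I|+2p)(|J|+2p)/(pm)$ except with probability $e^{-2p}$. We record four events.
\begin{itemize}
\item Take $p=\lfloor m/(8L)\rfloor$ and whole blocks. Then $\|K_{lk}\|\le c\sqrt L$, while $\|K_{l0}\|,\|K_{Lk}\|\le c$. Hence $1+\|K\|\le\Lambda:=cL^{3/2}$ and $\|h\|\le c\sqrt L$.
\item Take $p=\lceil2s\log m\rceil$. Each block has at most $m^{2s}$ maximal submatrices with $|I|,|J|\le s$. A union bound gives $\|\Pi_IK\Pi_I\|\le\beta:=cL\sqrt{s\log m/m}$ for every set $I$ of at most $s$ neurons.
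\item By Lemma~\ref{lem:mom}, $\|h_l\|^2\ge\frac12$ for all $l<L$.
\item At most $s/4$ hidden neurons have $|z_i|\le\tau$. Indeed, given earlier layers with $\|h_{l-1}\|^2\ge\frac12$, the entries of $z_l$ are independent Gaussians of variance at least $1/m$. The expected number in $[-\tau,\tau]$ is at most $m^{3/2}\tau=s/(8L)$. By the Chernoff bound, this number exceeds $s/(4L)$ with probability at most $e^{-s/(24L)}$.
\end{itemize}
The total failure probability is at most $4L^2e^{-s/(24L)}\le e^{-\sqrt m}$. Assume that all four events hold. Our choices also ensure $\beta\le\frac12$ and $\omega\le1/(6\Lambda^2)$.

\emph{Step 2: Few gates change.} For a collection of weights $\psi$, let $[\psi]$ be the matrix shaped like $N$ with blocks $\psi_1x,\psi_2,\dots,\psi_L$. Then $\|[\psi]\|\le\|\psi\|$. Fix $\|\theta\|\le r$, put $\Delta=[\theta]/\sqrt m$, and let $z'$ and $h'$ be the pre-activations and activations at $\theta$. Write $h'-h=\bar\Sigma(z'-z)$, where the diagonal matrix $\bar\Sigma$ holds the secant slopes of $\sigma$, and $\bar\Sigma_{ii}=\Sigma_{ii}$ if $z'_i=z_i$. Subtracting the two instances of \eqref{eq:fixed} gives
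\begin{equation}\label{eq:secant}
z'-z=\bar A\Delta h,\qquad \bar A=(\Id-(N+\Delta)\bar\Sigma)^{-1}.
\end{equation}
Let $I$ consist of the output neuron and the hidden neurons with $|z'_i-z_i|\ge|z_i|$. Outside $I$, both $\bar\Sigma$ and the new gate matrix $\Sigma'=\mathrm{diag}(\mathbf 1\{z'_i>0\})$ agree with $\Sigma$.

Suppose $\|z'-z\|\le\tau\sqrt s/2$. Then at most $s/4$ coordinates move by more than $\tau$, so $|I|\le1+s/4+s/4\le s$. Lemma~\ref{lem:res}, \eqref{eq:secant} and \eqref{eq:par} now give the stronger bound
\begin{equation}\label{eq:move}
\|z'-z\|\le6\Lambda^2\omega\|h\|\le cL^{7/2}\omega\le\tau\sqrt s/4 .
\end{equation}
The quantity $\|z'-z\|$ is continuous on the ball $\|\theta\|\le r$ and vanishes at its center, so it never reaches $\tau\sqrt s/2$. Hence $|I|\le s$ and \eqref{eq:move} hold on the whole ball.

\emph{Step 3: Values and gradients.} Let $A'=(\Id-(N+\Delta)\Sigma')^{-1}$. Backpropagation differentiates \eqref{eq:fixed} with the gates frozen. Together with \eqref{eq:secant}, this gives
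\[
F(\theta,x)-F(0,x)=\eout^T\bar A[\theta]h,\qquad
\langle\nabla F(\theta,x),\psi\rangle=\eout^TA'[\psi]h',\qquad
\langle\phi(x),\psi\rangle=\eout^TA[\psi]h .
\]
Apply Lemma~\ref{lem:res} to $\bar A$ and to $A'$. Since $I$ contains the output neuron and $\|h'-h\|\le\|z'-z\|$, both $|F-\lin|/r$ and $\|\nabla F-\phi\|$ are at most
\[
\big(4\Lambda\beta+6\Lambda^3\omega+36\Lambda^4\omega\big)\|h\|\le cL^3\sqrt{s\log m/m}\le\alpha .
\]
Finally,
\begin{equation}\label{eq:phi}
\|\phi(x)\|^2=\sum_{l=1}^L\|A_{Ll}\|^2\|h_{l-1}\|^2,\qquad A_{LL}=1,\quad A_{Ll}=K_{Ll}\Sigma_l\ \ (l<L).
\end{equation}
By Step 1 this lies in $[\frac12,cL]$. As $\alpha\le\frac15$, the last claim in \eqref{eq:lin} follows.
\end{proof}

\section{Omitted Proofs of the Theorems}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} The batch sizes do not depend on the data. They are all at most $2M$ except with probability $Te^{-M/3}\le\delta/2$. Condition on such sizes. Each step is then a post-processing of the mechanism in Lemma~\ref{lem:sub}, with $k/n\le2q$ and
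\[
\rho_0=\frac{2\epsilon^2}{10^4q^2T\log(1/\delta)} .
\]
Take $a=1+2\log(2/\delta)/\epsilon\le6\log(1/\delta)/\epsilon$. Since $\epsilon<q^2T$, we have $a\rho_0<0.01$, so the lemma applies. The total divergence is at most $400Tq^2a\rho_0\le\epsilon/2$. This gives $(\epsilon,\delta/2)$-DP given the sizes, and hence $(\epsilon,\delta)$-DP.

\emph{Notation for the utility.} Set
\[
\rho=\sqrt LR,\qquad \mu=\frac\rho{\sqrt T},\qquad r=601\kappa\rho\sqrt T,\qquad \alpha=\frac1{5\kappa T},\qquad \Gamma=\max\Big\{c_0S\sqrt L,\frac C{\sqrt m}\Big\}\le c_0SL .
\]
By \eqref{eq:cond}, Lemma~\ref{lem:lin} applies with these $r$ and $\alpha$. Also,
\begin{equation}\label{eq:M}
n\ge M\ge n\sqrt{\epsilon/T}\ge m/\kappa\ge\kappa^2T .
\end{equation}
For a function $g$ of $(x,y)$, write $\cP g$ for its mean and $\cP_kg$ for its average over the first $k$ samples. Let $\ell_\theta(x,y)=\ell(\lin(\theta,x),y)$, which is convex in $\theta$. Let $\theta^*\in\mathcal B(\mathbf 0,R)$ attain the infimum in \eqref{eq:main}, and put $\bias^*(x,y)=\bias(\lin(\theta^*,x);x,y)$. Then $\|\theta^*\|\le\rho$, and $\theta^*$ depends only on $D$ and $\W^{(0)}$.

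The clipped gradient at a sample, divided by $C$, is
\[
v(\theta;x,y)=\frac{\ell'(u,y)\nabla F(\theta,x)}{\max\{C/\sqrt m,\ |\ell'(u,y)|\,\|\nabla F(\theta,x)\|\}},\qquad u=F(\theta,x).
\]
It has norm at most $1$. In the variables $\theta_t=\sqrt m(\W^{(t)}-\W^{(0)})$, the algorithm is
\begin{equation}\label{eq:sgd}
\theta_0=0,\qquad \theta_{t+1}=\Pi\big(\theta_t-\mu(v_t+\zeta_t)\big).
\end{equation}
Here $v_t$ is the average of $v(\theta_t;\cdot)$ over $B_t$, $\zeta_t=\mathbf G_t/C$, and $\Pi$ projects onto a closed convex set containing $0$ and $\theta^*$. For the analysis only, we append a step $t=T$ with $B_T=[n]$ and $\zeta_T=0$.

\emph{Step 1: The iterates stay in the ball of radius $r$.} All batches have size at least $M/2$, except with probability $Te^{-M/8}\le\xi/8$. Condition on such sizes. Each coordinate of $\zeta_t$ then has standard deviation at most $\bar\sigma=200\sqrt{T\log(1/\delta)}/(n\epsilon)$. There are at most $Lm^2+md$ weights, and \eqref{eq:cond} gives
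\[
\nu:=\bar\sigma\sqrt{Lm^2+md}\le200\kappa .
\]
A chi-square variable with $k$ degrees of freedom exceeds $5k$ with probability at most $e^{-k}$. So $\sum_t\|\zeta_t\|^2\le5T\nu^2$ except with probability $\xi/8$. On this event, since $\Pi$ is non-expansive, $\|\theta_t\|\le\mu T(1+3\nu)\le r$ for all $t\le T$.

\emph{Step 2: Regret.} By \eqref{eq:sgd},
\[
2\mu\langle v_t+\zeta_t,\theta_t-\theta^*\rangle\le\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2+2\mu^2(1+\|\zeta_t\|^2).
\]
Sum over $1\le t\le T$ and use $\|\theta_1-\theta^*\|^2\le2\rho^2+4\mu^2(1+\|\zeta_0\|^2)$. This gives $\sum_{t=1}^T\langle v_t+\zeta_t,\theta_t-\theta^*\rangle\le c\rho\sqrt T(1+\nu^2)$.

Given $D$, $\W^{(0)}$ and the batch sizes, the variables
\[
\big\langle\cP_nv(\theta_t;\cdot)-v_t-\zeta_t,\ \theta_t-\theta^*\big\rangle\,\mathbf 1\{\|\theta_t\|\le r\}
\]
are martingale differences. By Hoeffding's bound for sampling without replacement \cite{hoeffding}, they are conditionally sub-Gaussian with variance proxy $cr^2(1/M+\bar\sigma^2)$. This is at most $c\rho^2$, by \eqref{eq:M} and $\bar\sigma\le200\kappa/m$. Hence, except with a further probability $\xi/8$,
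\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\big\langle\cP_nv(\theta_t;\cdot),\theta_t-\theta^*\big\rangle\le\frac{c\rho}{\sqrt T}\Big(\sqrt{\log(1/\xi)}+\nu^2\Big).
\end{equation}

\emph{Step 3: The linearization error.} Call $x$ good if \eqref{eq:lin} holds for all $\|\theta\|\le r$, and bad otherwise. Since $r\le\sqrt m$, both $|F(\theta,x)|$ and $|\lin(\theta,x)|$ are bounded on this ball by
\[
H(x)=\sqrt m\,\big(1+\|\W_1^{(0)}x\|\big)\prod_{l=2}^L\big(1+\|\W_l^{(0)}\|_F\big),\qquad\text{and}\qquad \E H(x)^2\le m^{2L+1}.
\]
Put $\err(x)=\alpha r+H(x)\mathbf 1\{x\text{ bad}\}$, so that $|F-\lin|\le2\,\err$ on the ball. By Cauchy--Schwarz, Lemma~\ref{lem:lin} and \eqref{eq:cond}, every fixed $x$ satisfies
\[
\E\big[H(x)\mathbf 1\{x\text{ bad}\}\big]\le m^{L+1/2}e^{-\sqrt m/2}\le\xi/(16m).
\]
By Markov's inequality, except with probability $\xi/8$,
\begin{equation}\label{eq:err}
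\cP\,\err+\cP_n\err\le2\alpha r+1/m\le c\rho/\sqrt T+1/m .
\end{equation}

\emph{Step 4: From clipped gradients to losses.} We claim that, for all $(x,y)$ and $\|\theta\|\le r$,
\begin{equation}\label{eq:key}
\ell_\theta-\ell_{\theta^*}\le\Gamma\langle v(\theta;\cdot),\theta-\theta^*\rangle+\bias^*+7\Gamma\,\err .
\end{equation}
If $x$ is bad, the left side is at most $2SH\le2\Gamma H$ and the inner product is at least $-2r\ge-2H$. So \eqref{eq:key} holds.

Let $x$ be good. Put $u=F(\theta,x)$ and $u^*=\lin(\theta^*,x)$, and omit $y$ from the notation. By the definition of $v$ and \eqref{eq:lin}, we have $\Gamma v=w\,\ell'(u)\nabla F(\theta,x)$ for a weight $w$ with
\[
1\le w\le\lambda,\qquad w\,|\ell'(u)|\,\|x\|\le2\Gamma .
\]
Also by \eqref{eq:lin}, $\langle\nabla F(\theta,x),\theta-\theta^*\rangle$ is within $3\alpha r\|x\|$ of $u-u^*$. Using the convexity of $\ell$,
\begin{align*}
\Gamma\langle v,\theta-\theta^*\rangle&\ge w\,\ell'(u)(u-u^*)-6\Gamma\alpha r\\
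&\ge\ell(u)-\ell(u^*)-(w-1)\ell'(u)(u^*-u)-6\Gamma\alpha r .
\end{align*}
If $\lambda=1$, then $w=1$. Otherwise $\Gamma=c_0S\sqrt L$, and we bound $\ell'(u)(u^*-u)$ in two ways. It is at most $\ell(u^*)-\ell(u)\le\ell(u^*)$. For any minimizer $u_0$ of $\ell$, it is also at most $|\ell'(u)|\,|u^*-u_0|$, because $\ell'(u)(u_0-u)\le0$. So in all cases $(w-1)\ell'(u)(u^*-u)\le\bias^*$. Since $\ell_\theta\le\ell(u)+S\alpha r$, this proves \eqref{eq:key}.

\emph{Step 5: From the sample to the population.} Let
\[
U_n=\sup_{\|\theta\|\le r}|(\cP_n-\cP)\ell_\theta|,\qquad U_T=\sup_{\|\theta\|\le\rho}|(\cP_T-\cP)\ell_\theta|,\qquad p=\lceil\log(8/\xi)\rceil .
\]
For unit $x$ we have $F(0,x)=\sqrt mK_{L0}$, so \eqref{eq:mom} gives $\|F(0,x)\|_{L^{2p}}\le c\sqrt p$. By \eqref{eq:phi}, Cauchy--Schwarz and \eqref{eq:mom} at order $2p$, we also have $\|\phi(x)\|_{L^{2p}}\le c\sqrt L$. By homogeneity both bounds hold for $\|x\|\le1$.

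Apply Lemma~\ref{lem:uc} given $\W^{(0)}$, and then take the $L^{2p}$ norm over $\W^{(0)}$. By \eqref{eq:M}, $r/\sqrt n\le c\rho/\sqrt T$. Markov's inequality therefore gives, except with probability $\xi/4$,
\begin{equation}\label{eq:gen}
U_n+U_T\le c\big(b+S\sqrt p+S\sqrt L\rho\big)\sqrt{p/T}.
\end{equation}

Let $\hat\theta=\frac1T\sum_{t=1}^T\theta_t$. By the convexity of $\ell_\theta$ and \eqref{eq:key},
\begin{align*}
L_\cP(\hat\W)&\le\cP\ell_{\hat\theta}+2S\,\cP\,\err
\le\frac1T\sum_{t=1}^T\cP_n\ell_{\theta_t}+U_n+2S\,\cP\,\err\\
&\le\cP_T\ell_{\theta^*}+\cP_n\bias^*+\frac\Gamma T\sum_{t=1}^T\big\langle\cP_nv(\theta_t;\cdot),\theta_t-\theta^*\big\rangle+2U_n+U_T+7\Gamma(\cP\,\err+\cP_n\err).
\end{align*}
Insert \eqref{eq:regret}, \eqref{eq:err} and \eqref{eq:gen}. We have $\Gamma\rho\le c_0SL^{3/2}R$, $\Gamma/m\le S/\sqrt T$ and $\nu^2\le c\max(L,\frac dm)\,m^2T\log(1/\delta)/(n\epsilon)^2$, which yields \eqref{eq:main}. The failure probabilities sum to less than $\xi$.
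\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:false}]
We keep the notation above, with $\mu=\sqrt m\,\eta C=\Theta(T^{-1/2})$. Now $\nu=o(1/T)$. So, with probability tending to one, $\mu\sum_t\|\zeta_t\|=o(1)$, and the gradient steps have total length $O(\sqrt{T/m})$ in the original weights. Also $\|h_3\|^2\ge\frac12$ with probability tending to one. Since $\E F(0,x)^2=1$, we have $|F(0,x)|\le10$ with probability at least $0.99$. We work on these events. All further events below have probability tending to one.

(a) Projection onto $\mathcal B(\mathbf 0,R)$ multiplies each layer by a scalar in $(0,1]$. For $l=2,3$, the Gaussian matrix $\W_l^{(0)}$ has Frobenius norm at least $\sqrt m$ and operator norm $O(1)$. The first projection therefore multiplies these two layers by $O(m^{-1/2})$. It follows that $\|\W_l^{(t)}\|=O(\sqrt{T/m})$ for $l=2,3$ and $1\le t\le T$. Hence
\[
|f(\hat\W,x)|\le\sqrt m\,R^2\cdot O(T/m)\to0,\qquad\text{so}\qquad L_\cP(\hat\W)\to1 .
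\]
For $u>0$ we have $\ell(u,1)\le1/(2u)$. The set $\mathcal W$ contains a network with output $\sqrt mR^4$, so the minimal risk tends to $0$. By moving only the last layer, we see that $\mathcal F$ contains a function with value $F(0,x)+R\|h_3\|\ge60$. So the approximation error is below $0.1$.

(b) The iterates move by $O(\sqrt{T/m})$, so the projection is never active. Apply Lemma~\ref{lem:lin} with $r=O(\sqrt T)$ and $\alpha=1/T$. Every prediction $u=F(\theta_t,x)$ is $O(\sqrt T)$. The derivative $\ell'(u,y)$ has sign $-y$, and
\[
|\ell'(u,y)|\ge1-\frac{|u|}{\sqrt{1+u^2}}\ge\frac1{2(1+u^2)}=\Omega(1/T).
\]
Each per-sample gradient thus has norm $\Omega(\sqrt m/T)>C$ and is clipped. With $\bar y=\frac1n\sum_iy_i=\frac12+o(1)$ and $\phi=\phi(x)$, we get
\[
v_t=-\bar y\,\frac{\nabla F(\theta_t,x)}{\|\nabla F(\theta_t,x)\|}=-\bar y\,\frac\phi{\|\phi\|}+O(1/T),\qquad
\theta_t=\mu t\bar y\,\frac\phi{\|\phi\|}+o(1),
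\]
uniformly in $t$. Therefore
\[
\hat u:=f(\hat\W,x)=F(0,x)+\tfrac12\mu(T+1)\bar y\|\phi\|+o(1)=\Omega(\sqrt T),
\]
and $L_\cP(\hat\W)=\sqrt{1+\hat u^2}-\hat u/2\ge\hat u/2$. The minimal risk and the approximation error are both at most $\max_y\ell(F(0,x),y)\le21$.
\end{proof}

\end{document}
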